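# On the Limits of Pointwise Stability for Spherical Hellinger–Kantorovich Flows and Their Implications for Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Mustafi and Mukherjee proved a dimension-free bound on the log-likelihood ratio between two spherical Hellinger–Kantorovich (SHK) flows. It contains a transient term that does not shrink with the perturbation. We show that the extent to which this term can be removed changes abruptly between dimensions two and three. Take a loss in $[0,1]$, inverse temperature $\beta$, $n$ records and a uniform initialization. In dimensions one and two, the pure privacy loss is $O(\beta^2/n)$ at all times, and this is optimal. In dimension $d\ge3$, the loss at time $t$ can be as large as $(\beta-4\log(1+\beta+\log n)-O(1))e^{-t}$, and the leading constant is exact. The sample size needed for privacy at all times is then doubly exponential in $\beta$. For fixed $\beta$ it is at least $e^{c\sqrt d}$. The lower bound comes from a bounded potential in which a diffusing particle evaluates a Boolean formula that amplifies the influence of one record.

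## 1 Introduction

A Gibbs density $\pi\propto e^{-V}$ can be sampled by following the gradient flow of $\mathrm{KL}(\cdot\|\pi)$ in the SHK geometry, which adds birth and death to Langevin diffusion (Kondratyev and Vorotnikov, 2019; Lu, Lu and Nolen, 2019). Mustafi and Mukherjee (2026) asked how this flow responds to a change of potential. For two flows with the same initial density, their Theorem 1 gives, in every dimension,

$$\Big\|\log\frac{\rho_t}{\rho_t'}\Big\|_\infty\le 2\|V-V'\|_\infty+e^{-t}(R_0+R_0').\tag{1}$$

Here $R_0$ and $R_0'$ are the oscillations of $\log(\rho_0/\pi)$ and $\log(\rho_0/\pi')$. The last term survives even when $V=V'$, so one may suspect that it is an artifact of the proof.

The question matters for the exponential mechanism (McSherry and Talwar, 2007), whose potential is

$$V_D(x)=\frac\beta n\sum_{i=1}^n\ell(x;z_i),\qquad 0\le\ell\le1.\tag{2}$$

With a uniform initialization, (1) certifies a privacy loss of $2\beta/n+2\beta e^{-t}$. Before time $\log\beta$, no amount of data makes this certificate small. We ask how many records make the flow itself $\varepsilon$-differentially private at every time. For large $\beta$ and $\varepsilon\le1$, we obtain the following.

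| Mechanism | Number of records |
|---|---|
| Exact exponential mechanism | at most $2\beta/\varepsilon$ |
| SHK flow, $d\le2$ | of order $\beta^2/\varepsilon$ |
| SHK flow, $d\ge3$ | between $\exp(c\sqrt d\,e^{\beta/4})/\varepsilon$ and $\exp(C_de^{\beta/2})/\varepsilon$ |

The change reflects the transience of diffusion in dimension three. A particle started near the origin passes through successive length scales in order, so the logarithm of its radius can serve as a program counter. Finely layered potentials steer its latitude, which serves as memory. We use this to run a program that tosses many coins, each slightly biased by the data, and amplifies the bias to near certainty. In the plane, the logarithmic growth of the Green function prevents such amplification.

**Related works.** Privacy bounds for Langevin-type algorithms usually assume bounded gradient sensitivity and give Rényi or approximate privacy (Chourasia, Ye and Shokri, 2021; Altschuler and Talwar, 2022; Bertazzi et al., 2025). Heller and Fetaya (2021) showed, for a linear regression model, that stochastic gradient Langevin dynamics can lose privacy at intermediate times although the posterior is private. Closest to our setting is Mustafi and Mukherjee (2026). We know of no published lower bound for their transient term.

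Several ingredients of our construction have precedents.

- Small changes of conductance can accumulate along a tree and redirect a random walk (Ding and Peres, 2013; Hermon and Peres, 2018; Benjamini, 2021).
- Guerra (2026) showed that the De Giorgi–Nash exponent can be exponentially small when $d\ge3$. Thus a diffusion can remember its position across very many scales. We use the same phenomenon, but we also need the medium to compute, because long memory alone does not give sensitivity to the coefficients.
- Amplification by AND–OR formulas goes back to Moore and Shannon (1956) and Valiant (1984). Evaluating such formulas with few states is standard for the coin problem (Brody and Verbin, 2010; Braverman, Garg and Zamir, 2021).
- Producing anisotropy from scalar layers is classical (Marino and Spagnolo, 1969; Bensoussan, Lions and Papanicolaou, 1978).

Our upper bounds use the entropy method of Nash (1958) and the hole-filling argument of Widman (1971).

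## 2 Notation

The domain is the torus $\Theta=(\mathbb R/L\mathbb Z)^d$, and all potentials are smooth. We write $\mathcal L=\Delta-\nabla V\cdot\nabla$ and $P_t=e^{t\mathcal L}$. These operators are symmetric with respect to $d\nu=e^{-V}dx$. Primes denote the same objects for $V'$. We put

$$\Delta_{\rm pot}=\|V-V'\|_\infty,\qquad \mathcal E_t(V,V')=\|\log(\rho_t/\rho'_t)\|_\infty .$$

The mean of a $2\pi$-periodic function of one variable is $\langle\cdot\rangle$. In the statements, $c,C,\beta_0$ are positive absolute constants unless we say otherwise, and $C_d$ depends only on $d$.

## 3 Langevin semigroups and SHK gradient flows

The SHK flow is

$$\partial_t\rho_t=\nabla\cdot(\nabla\rho_t+\rho_t\nabla V)-\rho_t\Big(\log\frac{\rho_t}{\pi}-\mathbb E_{\rho_t}\log\frac{\rho_t}\pi\Big).$$

**Assumption 1.** The potentials take values in $[0,\beta]$, and $\rho_0$ is uniform.

Under this assumption $R_0,R_0'\le\beta$. Substitution shows that $\rho_t\propto e^{s_t-V}$, where

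$$\partial_ts=\mathcal Ls+|\nabla s|^2-s,\qquad s_0=V.\tag{3}$$

Let $Z_t$ be the average of $e^{s_t-V}$ over $\Theta$. The next lemma reduces lower bounds for the nonlinear flow to statements about Langevin diffusion.

**Lemma 1.** *Under Assumption 1, $e^{-t}P_tV\le s_t\le e^{-t}\log P_te^V$. In particular $0\le s_t\le\beta e^{-t}$. If $V$ and $V'$ vanish outside a set of relative volume $\upsilon\le1/2$, and $V(x)=V'(x)$, then*

$$\log\frac{\rho_t(x)}{\rho_t'(x)}\ge e^{-t}\big(P_tV(x)-\log P_t'e^{V'}(x)\big)-2\upsilon .$$

*Proof.* The function $f=e^ts$ solves $\partial_tf=\mathcal Lf+e^{-t}|\nabla f|^2$. The right side lies between $\mathcal Lf$ and $\mathcal Lf+|\nabla f|^2$, so the comparison principle gives the first claim. Hence $e^{-V}\le e^{s_t-V}\le e^{-V}P_te^V$. Averaging gives $1-\upsilon\le Z_t\le1$, and likewise for $Z_t'$. ∎

## 4 Main Perturbation Results

We first give upper bounds.

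**Theorem 1.** *Let Assumption 1 hold with $\beta\ge1$, and let $L>0$ and $t\ge0$.*

*(a) If $d\le2$, then $\mathcal E_t(V,V')\le C\beta\,\Delta_{\rm pot}$.*

*(b) If $d\ge3$, then*

$$\mathcal E_t(V,V')\le\min\Big\{\exp(C_de^{\beta/2})\,\Delta_{\rm pot},\ \ \beta e^{-t}+C_d\beta\,\Delta_{\rm pot}\Big\}.$$

The proof is in Section A.2.1.

**Remark 1.** Part (a) removes the transient term from (1). It needs no bound on derivatives and no log-Sobolev inequality. The factor $\beta$ is optimal by Theorem 3(a).

Our main result shows that the double exponential in part (b) is necessary.

**Theorem 2.** *Let $d\ge3$ and $0<\sigma<\beta$. There is $c_*>0$, depending only on $\min(\sigma,1)$, with the following property. Suppose that the integer $n\ge1$ satisfies*

$$1+\beta+\log n\le c_*\sqrt d\,e^{\sigma/4}.\tag{4}$$

*Then there is $L_0=L_0(d,\beta,\sigma,n)$ such that the following holds whenever $t>0$ and $L\ge L_0\sqrt t\,e^t$. There are smooth potentials $V_\xi:\Theta\to[0,\beta]$, affine in $\xi\in[-1,1]$, and two consecutive points $\xi_-<\xi_+$ of the grid $\{-1+2j/n:0\le j\le n\}$, with*

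$$\mathcal E_t(V_{\xi_+},V_{\xi_-})\ge(\beta-\sigma)e^{-t}.$$

The proof is in Section A.2.2.

**Remark 2.** These two potentials differ by at most $\beta/n$. Take $\sigma=\beta/100$ and $\beta$ large. In three dimensions, a perturbation of size $\exp(-ce^{\beta/400})$ then changes the log-density by $0.99\,\beta e^{-t}$. On a fixed torus, the theorem applies at all sufficiently small times.

**Remark 3.** The instability comes from transport. The reaction term alone gives $\rho_t\propto e^{-(1-e^{-t})V}$, for which $\mathcal E_t\le2\Delta_{\rm pot}$.

## 5 Application to Differential Privacy

Two datasets of size $n$ are neighbors if they differ in one record. Since the densities are continuous and positive, releasing one sample from $\rho_t^D$ is $\varepsilon$-differentially private exactly when $\mathcal E_t(V_D,V_{D'})\le\varepsilon$ for all neighbors $D,D'$.

**Definition 1.** Fix $\Theta$. Let $\varepsilon_t(\beta,n)$ be the supremum of $\mathcal E_t(V_D,V_{D'})$ over all smooth losses in (2) and all neighbors. Let $N(\beta,\varepsilon)$ be the least $N$ such that $\sup_t\varepsilon_t(\beta,n)\le\varepsilon$ for every $n\ge N$.

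**Theorem 3 (Worst-case privacy loss).** *Let $n\ge\beta\ge\beta_0$ and $t>0$. The upper bounds below hold for every $L$. The lower bounds hold for $L\ge L_0\sqrt t\,e^t$, where $L_0=L_0(d,\beta,n)$.*

*(a) If $d\le2$, then $c\,e^{-t}\beta^2/n\le\varepsilon_t(\beta,n)\le C\beta^2/n$.*

*(b) If $d\ge3$, then*

$$\big(\beta-4\log(1+\beta+\log n)-C\big)e^{-t}\le\varepsilon_t(\beta,n)\le\beta e^{-t}+C_d\beta^2/n .$$

**Theorem 4 (Sample size for privacy at all times).** *The following hold for every $L>0$.*

*(a) If $d\le2$, $\beta\ge\beta_0$ and $\varepsilon\le1$, then $c\beta^2/\varepsilon\le N(\beta,\varepsilon)\le C\beta^2/\varepsilon$.*

*(b) If $d\ge3$, $\beta\ge\beta_0$ and $\varepsilon\le1$, then*

$$\exp(c\sqrt d\,e^{\beta/4})\le\varepsilon N(\beta,\varepsilon)\le\exp(C_de^{\beta/2}).$$

*(c) For any $0<\varepsilon<\beta$ there is $c=c(\beta,\varepsilon)>0$ such that $N(\beta,\varepsilon)\ge e^{c\sqrt d}$ for all large $d$.*

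Both proofs are in Section A.2.3.

**Remark 4.** Fix $d\ge3$ and $t>0$. Let $\beta\to\infty$ with $n/\beta\to\infty$ and $\log\log n=o(\beta)$. The worst privacy loss over all tori is then $(1+o(1))\beta e^{-t}$. Throughout this range, the transient $2\beta e^{-t}$ in (1) can be improved by a factor of two and no more.

**Remark 5.** For $n\ge4\beta/\varepsilon$, bound (1) gives $\varepsilon$-privacy once $t\ge\log(4\beta/\varepsilon)$. If (4) holds with $\sigma=\beta/2$, no guarantee valid on all tori exists at any time $0<t<\log(\beta/(2\varepsilon))$. The burn-in time implied by (1) is therefore optimal up to an additive $\log8$.

## 6 Conclusion

The transient term of Mustafi and Mukherjee can be removed in dimensions one and two, at the optimal cost of a factor $\beta$. From dimension three on, removing it costs a doubly exponential factor.

We have not determined the inner exponent of that factor, which lies between $\beta/4$ and $\beta/2$. Our lower bounds concern pure privacy, and we make no claim about approximate privacy. The examples oscillate on very fine scales, as the hypotheses of (1) allow. They do not exclude better bounds under an additional assumption on gradient sensitivity.

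## A Technical appendices

### A.1 Results taken from the literature

In (F1) and (F2), $V$ is smooth on $\mathbb R^d$, with $0\le V\le\beta$ and $\beta\ge1$.

**(F1)** The kernel of $P_r$ with respect to $\nu$ satisfies

$$p_r(x,y)\le e^{C_d\beta}r^{-d/2}e^{-|x-y|^2/(8r)}.$$

This is the off-diagonal bound of Carlen, Kusuoka and Stroock (1987, Section 3). It applies because $\nu$ satisfies Nash's inequality with constant $e^{C_d\beta}$, and the intrinsic distance of $\mathcal L$ is Euclidean.

**(F2)** If $f\ge0$ and $\mathcal Lf=0$ in a ball $B_\varrho$, then $\sup_{B_{\varrho/2}}f\le\exp(C_de^{\beta/2})\inf_{B_{\varrho/2}}f$ (Bombieri and Giusti, 1972; see also Armstrong and Kempe, 2026).

**(F3)** Let $\mathcal G=\mathsf A:\nabla^2+B\cdot\nabla$ on a planar disc of radius 2, with $\frac12I\le\mathsf A\le I$ and $|B|\le4$. Nonnegative solutions of $\mathcal Gf=0$ satisfy $\sup f\le C\inf f$ on the concentric unit disc (Gilbarg and Trudinger, 2001, Corollary 9.25).

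### A.2 Proofs of the theorems

#### A.2.1 Proof of Theorem 1

The case $d=1$ follows from $d=2$ by adding a dummy coordinate, so let $d\ge2$. In this subsection $C$ depends only on $d$, and $Q$ denotes a quantity of the form $e^{C\beta}$. Both may change from line to line. The theorem follows from an estimate for the linearized flow, written in reversed time $r$.

**Proposition 1.** *Let $\gamma\in[0,1]$. Let $V,h$ be smooth periodic functions on $\mathbb R^d$ with $0\le V\le\beta$ and $|h|\le1$. For $0\le r\le1$, let $v=e^\varphi$ and $g=e^\psi$ solve*

$$\partial_rv=-\mathcal Lv+\gamma\varphi v,\qquad \partial_rg=\mathcal Lg-\gamma\varphi g,$$

*where $v$ is smooth and periodic and $0\le\varphi\le\beta$. Put $\mu_r=g_rv_r\nu$ and*

$$S=\int_0^1e^{-\gamma r}\int\nabla h\cdot\nabla\varphi_r\,d\mu_r\,dr .$$

*(i) Suppose $g$ is the fundamental solution on $\mathbb R^d$ with $\mu_0=\delta_x$. Then $|S|\le K$, where $K=C\beta$ for $d=2$ and $K=\exp(Ce^{\beta/2})$ for $d\ge3$.*

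*(ii) Suppose instead that $g$ is a smooth solution on the torus, $\mu_0$ is a probability measure there, and $\psi$ has space-time oscillation at most $\beta$. Then $|S|\le C\beta$.*

*Proof.* We prove (i) with $x=0$. The coefficients are smooth and periodic, so $g$ has two-sided Gaussian bounds and its derivatives have Gaussian decay. This justifies the integrations by parts below. Quantitatively we use only $g_r\le p_r(0,\cdot)$ and (F1).

Since $\partial_r(gv)=v\mathcal Lg-g\mathcal Lv$, each $\mu_r$ is a probability measure, and

$$\frac d{dr}\int F\,d\mu_r=\int(\partial_rF+\mathcal LF+2\nabla\varphi\cdot\nabla F)\,d\mu_r=\int(\partial_rF-\mathcal LF-2\nabla\psi\cdot\nabla F)\,d\mu_r.\tag{5}$$

*Step 1: entropy estimates.* Taking $F=\varphi$ and $F=\psi$ gives

$$\frac d{dr}\int\varphi\,d\mu_r=\int(|\nabla\varphi|^2+\gamma\varphi)\,d\mu_r,\qquad\frac d{dr}\int\psi\,d\mu_r=-\int(|\nabla\psi|^2+\gamma\varphi)\,d\mu_r .$$

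By (F1), $\psi_r\le C\beta-\frac d2\log r$, and $\mu_r$ has second moment at most $Qr$. The Lebesgue density of $\mu_r$ is at most $e^\beta g_r$. Gaussians maximize entropy for a given second moment, so $\int\psi_r\,d\mu_r\ge-C\beta-\frac d2\log r$. Therefore

$$\int_0^r\!\!\int|\nabla\varphi|^2d\mu\le\int\varphi_r\,d\mu_r-\varphi_0(0)\le\beta,\qquad\int_r^{r'}\!\!\int|\nabla\psi|^2d\mu\le C\beta+\frac d2\log\frac{r'}r.\tag{6}$$

*Step 2: the time derivative of $v$.* The function $q=\partial_r\varphi$ satisfies $\partial_rq+\mathcal Lq+2\nabla\varphi\cdot\nabla q=\gamma q$. By (5) and an integration by parts,

$$q_0(0)=e^{-\gamma r}\int q_r\,d\mu_r=e^{-\gamma r}\int(\nabla\psi\cdot\nabla\varphi+\gamma\varphi)\,d\mu_r .$$

Averaging over $r\in[\frac12,1]$ and using (6) gives $|q_0(0)|\le C\beta$. The base point was arbitrary. Parabolic rescaling of $[r,1]$ to $[0,1]$ replaces $\gamma$ by $\gamma(1-r)$ and preserves the hypotheses. Thus, pointwise,

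$$|\partial_r\varphi|+|\mathcal Lv|/v\le C\beta/(1-r).\tag{7}$$

*Step 3: the time derivative of $g$.* Fix $r_1\in[\frac12,1)$ and a test function $f$ with $|f|\le1$. Solve $\partial_rF+\mathcal LF+2\nabla\varphi\cdot\nabla F=0$ backward from $F_{r_1}=f$. Then $|F|\le1$, and (5) applied to $F^2$ gives $\iint|\nabla F|^2d\mu\,dr\le\frac12$.

Let $I(r)=\int Fv\,\partial_rg\,d\nu$. The product $Fv$ solves the same linear equation as $v$, so

$$I'(r)=-\gamma\int F\,\partial_r\varphi\,d\mu_r,\qquad I(r)=-\int\big(\nabla\psi\cdot(\nabla F+F\nabla\varphi)+\gamma\varphi F\big)\,d\mu_r .$$

By (6), the average of $|I|$ over $[\frac14,\frac12]$ is at most $C\beta$. By (7), $|I(r_1)|\le C\beta(1+\log\frac1{1-r_1})$. Take the supremum over $f$, use $\mathcal Lg=\partial_rg+\gamma\varphi g$, and integrate in $r_1$. This gives

$$\int_{1/2}^1\!\int v|\mathcal Lg|\,d\nu\,dr\le C\beta.\tag{8}$$

*Step 4: reduction to short times.* Integrating by parts,

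$$S=-\lim_{\delta\downarrow0}\int_\delta^1e^{-\gamma r}\int h\,(\nabla g\cdot\nabla v+g\mathcal Lv)\,d\nu\,dr .$$

The term $g\mathcal Lv$ contributes at most $C\beta$. On $[0,\frac12]$ this follows from (7). On $[\frac12,1]$, write $g\mathcal Lv=v\mathcal Lg-\partial_r(gv)$, use (8), and integrate by parts in $r$. Applying (6) to the other term gives, for any $r_0\le\frac12$,

$$|S|\le C\beta+C\sqrt{\beta\log(1/r_0)}+\sup_{\delta<r_0}|S_\delta|,\qquad S_\delta=\int_\delta^{r_0}e^{-\gamma r}\int h\,\nabla g\cdot\nabla v\,d\nu\,dr.\tag{9}$$

In case (ii), the identities of Step 1 give $\int_0^1\int|\nabla\psi|^2d\mu\le\beta$ and $\int_0^1\int|\nabla\varphi|^2d\mu\le\beta$. Estimate (7) concerns $v$ alone, and Step 3 is unchanged. The whole gradient term is at most $\beta$, which proves (ii).

From now on let $u=v_0$. By (7), $1\le u\le Q$ and $|\mathcal Lu|\le Q$.

*Step 5: $d\ge3$.* By (F1), the expected exit time from a ball $B_\varrho$ is at most

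$$\int_0^\infty\min(1,Q\varrho^dr^{-d/2})\,dr\le Q\varrho^2 .$$

So $u$ differs from its $\mathcal L$-harmonic replacement in $B_\varrho$ by at most $Q\varrho^2$. Let $H\ge2$ be the constant in (F2), and let $\omega(\varrho)$ be the oscillation of $u$ on $B_\varrho$. Then $\omega(\varrho/2)\le(1-1/H)\omega(\varrho)+Q\varrho^2$. Iteration gives

$$|u(y)-u(y')|\le Q|y-y'|^\alpha,\qquad\alpha=\exp(-Ce^{\beta/2}).\tag{10}$$

By (6), (7), (10) and the moment bound, $\int_0^r\int|\nabla\varphi|^2d\mu\le Qr^{\alpha/2}$ for $r\le\frac12$. Take $r_0=\frac12$ and apply Cauchy–Schwarz on each dyadic time interval. This yields $|S_\delta|\le Q\sum_{j\ge1}2^{-j\alpha/4}\le Q/\alpha$, as required.

*Step 6: $d=2$.* Let $z_r=v_r-u$. For $r\le\frac12$, (7) gives $|z|\le Qr$ and $|\partial_rz|+|\mathcal Lz|\le Q$. The identity

$$\frac d{dr}\int gz^2d\nu=\int g\big(2|\nabla z|^2+2z(\partial_rz+\mathcal Lz)-\gamma\varphi z^2\big)\,d\nu$$

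then gives $\int_0^r\int g|\nabla z|^2d\nu\le Qr^2$. By (6), $\int_{r/2}^r\int g^{-1}|\nabla g|^2d\nu\le C\beta$. Summing over dyadic intervals shows that replacing $v$ by $u$ changes $S_\delta$ by at most $Qr_0$.

Choose $r_0=e^{-C_1\beta}$, with $C_1$ so large that every quantity $Qr_0$ in this step is at most $\frac12$. Then $v\le2u$ on $[0,r_0]$. By (9), it remains to prove

$$\int|\nabla G||\nabla u|\,d\nu\le C\beta,\qquad\text{where }G=\int_\delta^{r_0}e^{-\gamma r}g_r\,dr .$$

The equation for $g$ gives $-\mathcal LG\le g_\delta$. Also $\int ug_\delta\,d\nu\le2$ and $\int G\,d\nu\le r_0$. For $j\in\mathbb Z$ put

$$A_j=\{2^j<G\le2^{j+1}\},\qquad\Phi(s)=\min\big((s-2^j)_+,2^j\big),\qquad\Psi(s)=\int_0^s\Phi .$$

Since $0\le\Psi(s)\le2^js$, integration by parts gives

$$\int_{A_j}u|\nabla G|^2d\nu=-\int u\,\Phi(G)\,\mathcal LG\,d\nu+\int\Psi(G)\,\mathcal Lu\,d\nu\le2^j(2+Qr_0)\le3\cdot2^j .$$

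Set $e_j=\int_{A_j}G|\nabla u|^2u^{-1}d\nu$. By Cauchy–Schwarz, the integral to be bounded is at most $\sum_j\sqrt{3e_j}$. Moreover,

$$\sum_je_j\le2\int_0^{r_0}\!\!\int g\,\frac{|\nabla v|^2+|\nabla z|^2}u\,d\nu\,dr\le C\beta.\tag{11}$$

We claim that $e_j\le Q2^{-|j|/2}$. Put $E(\varrho)=\int_{B_\varrho}|\nabla u|^2d\nu$, with balls centered at $0$. Caccioppoli's inequality gives $E(\varrho)\le Q\varrho^2$ for $\varrho\ge1$. Combined with the planar Poincaré inequality on an annulus, it also gives

$$E(\varrho)\le Q\big(E(2\varrho)-E(\varrho)\big)+Q\varrho^2 .$$

Hence $E(\varrho)+\varrho^2\le\frac Q{Q+1}\big(E(2\varrho)+4\varrho^2\big)$, and so $E(\varrho)\le Q\varrho^{1/Q}$ for $\varrho\le1$.

Integrating (F1) in time gives $G(y)\le Q|y|^{-4}$ for $|y|\ge1$, and $G(y)\le Q\log(e/|y|)$ for $|y|\le1$. There are three cases.

- If $j\le0$, then $A_j$ lies in the ball of radius $Q2^{-j/4}$. So $e_j\le Q2^{j/2}$.
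- If $2^j\ge Q$, then $A_j$ lies in the ball of radius $e^{1-2^j/Q}$. So $e_j\le Q2^j\exp(-2^j/Q)\le Q2^{-j}$.
- For the remaining $j$, the claim follows from (11).

The indices $|j|>C\beta$ therefore contribute at most $1$ to $\sum_j\sqrt{e_j}$. The others contribute at most $C\beta$, by (11) and Cauchy–Schwarz. ∎

*Proof of Theorem 1.* Put $h=V'-V$. The potentials $V+\xi h$, $0\le\xi\le1$, satisfy Assumption 1. Let a dot denote $\partial_\xi$. By (3),

$$\partial_t\dot s=\mathcal L\dot s+2\nabla s\cdot\nabla\dot s-\dot s-\nabla h\cdot\nabla s,\qquad\dot s_0=h .$$

Let $\gamma=\min(t,1)$. Reverse time on $[t-\gamma,t]$ and rescale this interval parabolically to $[0,1]$. Then $s$ becomes a function $\varphi$ as in Proposition 1, and (5) gives

$$\int\dot\varphi_0\,d\mu_0=e^{-\gamma}\int\dot\varphi_1\,d\mu_1-S.\tag{12}$$

Part (i) yields $\|\dot s_t\|_\infty\le e^{-\gamma}\|\dot s_{t-\gamma}\|_\infty+K\Delta_{\rm pot}$. By induction, $\|\dot s_t\|_\infty\le(1+2K)\Delta_{\rm pot}$ for all $t$. Since

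$$\partial_\xi\log\rho_t=\dot s_t-h-\partial_\xi\log Z_t,\qquad\partial_\xi\log Z_t=\mathbb E_{\rho_t}(\dot s_t-h),$$

integration in $\xi$ proves (a) and the first bound in (b).

For the second bound, solve $\partial_rg=\mathcal Lg-s_{t-r}g$ on $[0,t]\times\Theta$. Take $g_0$ to be the constant for which $\mu_0=\rho_t$. Lemma 1 gives $\int_0^t\|s_r\|_\infty dr\le\beta$, so $e^{-\beta}g_0\le g\le g_0$. Apply (12) and part (ii) on successive unit intervals, the last one possibly shorter. Summing the geometric series gives $|\mathbb E_{\rho_t}\dot s_t|\le C\beta\Delta_{\rm pot}$. Hence $|\log(Z_t/Z_t')|\le C\beta\Delta_{\rm pot}$. Finally, $|s_t-s_t'|\le\beta e^{-t}$ by Lemma 1. ∎

#### A.2.2 Proof of Theorem 2

Put

$$a=\tfrac18\min(\sigma,1),\qquad\beta_1=\beta-\sigma+7a,\qquad\beta_2=\sigma-8a,\qquad q=ae^{-\beta}.$$

In this subsection $c$ and $C$ depend only on $a$. In particular, they do not depend on $d$. We build the potentials on the torus of side $L/\sqrt t$, study their Langevin semigroups at time $1$, and rescale at the end.

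Fix a smooth $2\pi$-periodic function $\omega$ with values in $[0,1]$. Require it to equal $0$ on a fraction $1-a$ of the period and $1$ on a fraction $a/2$. Define

$$m=d-2,\qquad\Lambda=\langle e^{\beta_2\omega}\rangle\langle e^{-\beta_2\omega}\rangle\ge\max(1,ce^\sigma),\qquad b=\big\lfloor c_1m^{1/2}\Lambda^{1/4}\big\rfloor ,$$

where $c_1$ is a small constant fixed in Step 2. By (4), taking $c_*$ small makes $b/(1+\beta+\log n)$ larger than any prescribed constant. We use this freely. Note also that $m\le Cb^2$.

Write $r=|x|$ and $x_1=r\sin\vartheta$. Away from the $x_1$-axis we use the coordinates

$$\tau=m\log r,\qquad y=m\sqrt\Lambda\,\vartheta .$$

*Step 1: programs.* A *stage* is an interval of length $b^4$ on the $\tau$-axis, together with a *profile* $w:\mathbb R\to[-1,1]$. The profile will set the direction of the drift in $y$. The *midline* of a stage is the line on which $\tau$ equals the midpoint of the interval.

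The *cell* of an integer $i$ is $((i-\frac12)b,(i+\frac12)b)$. A stage *sends $i$ to $i'$* if $w(y)=\operatorname{sign}(i'b-y)$ on an interval containing both cells. We call $i$ a *sink* if it is sent to itself. Four kinds of stage are used.

- **Idle:** $w(y)=\operatorname{sign}(ib-y)$ on the cell of each $i$.
- **Move** $[i_1,i_2]\to i'$, where $i_1\le i'\le i_2$: the idle profile, changed to $\operatorname{sign}(i'b-y)$ on $((i_1-\frac12)b,(i_2+\frac12)b)$.
- **Vote:** the idle profile, changed to the constant $\xi$ on $(-b,b)$.
- **Split:** the idle profile, changed to $\operatorname{sign}y$ on $(-b,b)$.

A *coin* consists of $J=\lceil\exp(b^{2/3})\rceil$ idle stages, then a vote, then a split. A *program* is a finite sequence of adjacent stages, placed so that the last one is $[0,b^4]$. We choose the program in Step 5.

The profiles define a function of $(\tau,y)$, which we extend by the idle profile outside the program. Let $w_\xi$ be its mollification at radius $R$, where $R$ is a large constant. Then $w_\xi$ is affine in $\xi$, $|w_\xi|\le1$ and $|\nabla w_\xi|\le C/R$. The *bulk* of a stage is the part at $\tau$-distance more than $R$ from its ends.

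*Step 2: the potentials and their limit.* Let $\mathcal R$ be the rectangle in which $\tau$ ranges over the program and $|y|\le b^2$. Let $\chi(\tau,y)\in[0,1]$ be smooth, equal to $1$ near $\mathcal R$, and supported within distance $1$ of it. For small $c_1$ and large $L_0$, this support corresponds to a subset of the torus that avoids the axis.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-\frac12]$ and $1$ on $[\frac12,\infty)$. Define

$$V_\xi=\chi\left[\beta_1\zeta\Big(\frac yb\Big)+\beta_2\,\omega\Big(\frac y{\delta_0}\Big)+a\frac{1-w_\xi}2\sin^2\frac{\tau+y}{\delta_+}+a\frac{1+w_\xi}2\sin^2\frac{\tau-y}{\delta_-}\right].$$

This is smooth and affine in $\xi$, and $0\le V_\xi\le\beta_1+\beta_2+a=\beta$. The first term marks the output of the program. The second slows diffusion in latitude, and the last two steer.

Apply Lemma 2 of Section A.3 three times, sending $\delta_0$, then $\delta_+$, then $\delta_-$ to zero. The limit is a smooth pair $(\bar V_\xi,\bar A_\xi)$, invariant under rotations about the $x_1$-axis. Since $\langle e^{-\chi\beta_2\omega}\rangle\ge1-a$,

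$$\bar V_\xi\le\chi\beta_1\zeta(y/b)+3a.\tag{13}$$

We compute the limit on $\mathcal R$, for functions $f(\tau,y)$. The first passage to the limit divides the diffusivity in the $\vartheta$-direction by $\Lambda$. The energy density becomes $m^2r^{-2}(f_\tau^2+f_y^2)$. The phases $\tau+y$ and $\tau-y$ are orthogonal for this form. The next two passages therefore give $m^2r^{-2}\,\nabla f\cdot\mathsf A\nabla f$, where gradients are now taken in $(\tau,y)$ and

$$\mathsf A=\frac12\begin{pmatrix}D_++D_-&D_+-D_-\\D_+-D_-&D_++D_-\end{pmatrix},\qquad D_\pm=D\Big(a\frac{1\mp w_\xi}2\Big),\qquad D(s)=\frac1{\langle e^{s\sin^2}\rangle\langle e^{-s\sin^2}\rangle}.$$

The volume element is proportional to $r^2e^\tau\cos^m\vartheta\,d\tau\,dy$. So the limiting generator is $\bar{\mathcal L}=m^2r^{-2}\mathcal G$, where

$$\mathcal Gf=M^{-1}\nabla\cdot(M\mathsf A\nabla f)=\mathsf A:\nabla^2f+B\cdot\nabla f,\qquad M=e^{\tau-\bar V_\xi}\cos^m\vartheta .$$

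On $\mathcal R$ we have $|\vartheta|\le c_1^2$ and $|\partial_y\log\cos^m\vartheta|=|\tan\vartheta|/\sqrt\Lambda$. Also, $\bar V_\xi$ equals $\beta_1\zeta(y/b)$ plus a constant plus a smooth function of $w_\xi$. Consequently

$$\Big|B-\tfrac12(D_++D_-,\ D_+-D_-)\Big|\le C(c_1^2+R^{-1}+\beta/b).$$

Note that $e^{-s}\le D(s)<1$ for $s>0$. Set $\eta=(1-D(a))/4\in(0,\frac18]$. Choose $c_1$, $R$ and then $c_*$ so that the last error is at most $\eta$. On $\mathcal R$ we obtain

$$\tfrac12I\le\mathsf A\le I,\qquad\tfrac14\le B_\tau\le2,\qquad|B_y|\le2,\qquad\pm B_y\ge\eta\ \text{ where }w_\xi=\pm1.\tag{14}$$

The coefficients of $\mathcal G$ depend on $\tau$ only through $w_\xi$ and its gradient. Extend them to the plane by nearest-point projection onto $\mathcal R$, and let $(\tau_s,y_s)$ be the $\mathcal G$-diffusion.

*Step 3: the particle follows the program.* We say that the particle is in *state $i$* at a stage if $|y-ib|\le b/10$ when it first hits the midline.

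**Claim.** *Let $\sqrt b\le\kappa\le b/1000$. Start on a midline in state $i$, where $|i|\le b/2$ and $i$ is a sink of that stage. The following hold outside an event of probability $Cb^4e^{-c\kappa}$.*

*(i) If the next stage sends $i$ to $i'$, with $|i'|\le b/2$, the particle hits the next midline within $2\kappa$ of $i'b$. Until then, $y$ stays within $b/5$ of the segment from $ib$ to $i'b$.*

*(ii) If $i=0$ and the next two stages are a vote and a split, the particle hits the midline of the split within $2\kappa$ of $b$ or $-b$. Until then, $|y|\le2b$.*

*In both cases, $\tau$ does not fall more than $\kappa$ below its initial value before this hit.*

The martingale part $X$ of either coordinate has quadratic variation at most $2\,ds$. The exponential maximal inequality gives, for each integer $j\ge0$,

$$\mathbb P\Big(\sup_{s\ge j}\big(|X_s-X_j|-\tfrac\eta2(s-j)\big)>\kappa/3\Big)\le2e^{-\eta\kappa/6}.$$

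By a union bound, outside an event of probability $Cb^4e^{-c\kappa}$, both coordinates satisfy

$$|X_{s'}-X_s|\le\tfrac\eta2(s'-s)+\kappa\qquad(0\le s\le s'\le20b^4).$$

We work on this event. By (14),

$$\tfrac18(s'-s)-\kappa\le\tau_{s'}-\tau_s\le3(s'-s)+\kappa,\qquad|y_{s'}-y_s|\le3(s'-s)+\kappa .$$

So the particle advances two stages before time $20b^4$, and crossing the bulk of a half-stage takes time at least $b^4/7$. Its first and last visits to the strip between two bulks are at most $8(2R+\kappa)$ apart in time. Between these visits, $y$ moves by at most $26\kappa$.

Next, suppose that the particle is in the bulk of one stage during $[s_1,s_2]$. Suppose that the profile equals $-1$ on an interval $(l,l')\subset[-b^2,b^2]$ of length at least $b/2$, and that $y_{s_1}\le l'-b/4$. Then

$$y_s\le\max\big\{l+R,\ y_{s_1}-\tfrac\eta2(s-s_1)\big\}+\kappa\qquad(s_1\le s\le s_2).\tag{15}$$

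To see this, stop the path when it reaches $l'-R$. Integrate $B_y\le-\eta$ from the last time before $s$ at which $y\le l+R$, or from $s_1$ if there is no such time. This gives (15) for the stopped path, which therefore never reaches $l'-R$. The mirror image of (15) holds where the profile equals $+1$.

In the first half-stage, (15) and its mirror image keep $y$ within $b/10+\kappa$ of $ib$ and bring it within $2\kappa$. The particle then enters the next bulk for good within $28\kappa$ of $ib$. In case (i), the same two bounds carry it to within $2\kappa$ of $i'b$, because $\eta b^4/14>2b^2$.

In case (ii), apply (15) with $(l,l')=(b,3b/2)$, together with its mirror image. This gives $|y|\le b+29\kappa$ throughout the vote and the split. It remains to show that the particle leaves the center of the split.

Let $F$ be an even convex $C^2$ function with bounded derivative, equal to $\cosh8y$ on $[-R,R]$. By (14), $\mathcal GF\ge c$ on the part of the bulk of the split where $|y|<b/2$. The expected exit time from this set is therefore at most $Cb$, from any starting point. By the Markov property, the exit time exceeds $b^3$ with probability at most $2e^{-cb^2}$.

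Apply this when $\tau$ first gets one eighth of the way through the split. During the next $b^3$ units of time, $\tau$ stays in the bulk and in the first quarter of the stage. So $|y|$ reaches $b/2$ in that period. Then (15) and its mirror image carry the particle to within $2\kappa$ of $b$ or $-b$. This proves the claim.

For $\kappa=b/1000$, we bound the failure probability by $\mathfrak e=e^{-c_2b}$, with $c_2=c_2(a)>0$.

*Step 4: all coins have nearly the same bias.* For a coin, let $\Omega$ be the open part of $\mathcal R$ between the start of its first bulk and the midline of its split. Let $H(z)$ be the probability that the particle started at $z$ leaves $\Omega$ through that midline with $y>0$. Let $I_j$ be the segment $|y|\le b/10$ of the $j$th midline of the coin.

Define $p(\xi)$ as the value of $H$ at the center of $I_1$. The coefficients on $\Omega$ are the same for all coins, up to translation in $\tau$. So $p(\xi)$ depends neither on the coin nor on the program.

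We show that $H$ is almost constant on $I_1$. For $j+2\le J$ and $E\subset I_{j+2}$, let $\mathsf K(z,E)$ be the probability of first hitting the $(j+2)$th midline in $E$ without leaving $\Omega$. Step 3 gives $\mathsf K(z,I_{j+2})\ge1-2\mathfrak e$ for $z\in I_j\cup I_{j+1}$.

Let $z_*$ be the center of $I_{j+1}$. By Step 3 with $\kappa=\sqrt b$, a particle from $I_j$ hits $I_{j+1}$ within $2\sqrt b$ of $z_*$, without leaving $\Omega$, with probability at least $\frac12$. The function $\mathsf K(\cdot,E)$ is nonnegative and $\mathcal G$-harmonic near $I_{j+1}$. Applying (F3) along a chain of $O(\sqrt b)$ discs gives

$$\mathsf K(z,\cdot)\ge\tfrac12e^{-C\sqrt b}\,\mathsf K(z_*,\cdot)\qquad(z\in I_j).$$

By the strong Markov property,

$$\operatorname{osc}_{I_j}H\le\big(1-\tfrac14e^{-C\sqrt b}\big)\operatorname{osc}_{I_{j+2}}H+4\mathfrak e .$$

Since $J\ge\exp(b^{2/3})$, iteration gives $\operatorname{osc}_{I_1}H\le\sqrt{\mathfrak e}$ for large $b$. Also $(J+2)\mathfrak e\le\sqrt{\mathfrak e}$. Uniformly in the entry point, a coin therefore behaves as follows, up to an error $C\sqrt{\mathfrak e}$ in total variation.

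- State $0$ becomes $+1$ with probability $p(\xi)$, and $-1$ otherwise.
- Every state $i$ with $2\le|i|\le b/2$ is preserved.

When $\xi=\pm1$, the vote sends $0$ to $\pm1$. Hence $p(1)-p(-1)\ge\frac12$. Some consecutive grid points $\xi_-<\xi_+$ must then satisfy

$$p(\xi_+)-p(\xi_-)\ge\frac1{2n}.\tag{16}$$

*Step 5: the amplifying program.* Let $\Pi_0$ be one coin. Given $\Pi_{j-1}$, let $\Pi_j$ be one of the two concatenations

$$\begin{aligned}\text{AND:}&\quad\Pi_{j-1};\ \ [-j-1,-1]\to-j-1;\ \ [0,1]\to0;\ \ \Pi_{j-1};\ \ [-j-1,-1]\to-1,\\ \text{OR:}&\quad\Pi_{j-1};\ \ [1,j+1]\to j+1;\ \ [-1,0]\to0;\ \ \Pi_{j-1};\ \ [1,j+1]\to1.\end{aligned}$$

Consider the ideal evolution, in which moves are exact and coins are independent with bias $p(\xi)$. By induction, $\Pi_j$ takes state $0$ to $\pm1$ through states $|i|\le j+1$, and it fixes all states $|i|\ge j+2$.

In an AND, a first outcome $-1$ is stored at $-j-1$, where the second copy leaves it alone. A first outcome $+1$ is reset to $0$ and tried again. So AND changes the probability $p$ of the outcome $+1$ to $p^2$. Likewise, OR changes it to $1-(1-p)^2$.

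By (16) and Lemma 3 of Section A.3, we can choose the gates and a depth $k\le C(1+\beta+\log n)$ with the following property. The ideal outcome of $\Pi_k$ is $+1$ under $\xi_+$ and $-1$ under $\xi_-$, each with probability at least $1-q/2$.

Our program is $\Pi_k$ followed by two idle stages. Let $x_0$ be a point whose coordinates $(\tau,y)$ are the center of the first midline. There $V_\xi$ does not depend on $\xi$.

The program has $2^k$ coins and at most $3\cdot2^k$ other stages. For small $c_*$ we have $k+1\le b/2$ and $C2^k\sqrt{\mathfrak e}\le q/4$. Combine Steps 3 and 4 using the strong Markov property. Under $\xi_\pm$, with probability at least $1-3q/4$, the particle from $x_0$ does both of the following:

- it reaches the last midline without leaving $\mathcal R$;
- it satisfies $|y\mp b|\le b/5$ between its first hits of the last two midlines.

*Step 6: the position at time 1.* Until the $\bar{\mathcal L}$-diffusion leaves $\mathcal R$, at time $T_*$, its coordinates are a time change of $(\tau_s,y_s)$. Let $T_1$ and $T_2$ be its hitting times of the last two midlines. These lie at $r^2=e^{-b^4/m}$ and $r^2=e^{b^4/m}$. On $\mathcal R$,

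$$\bar{\mathcal L}r^2=4\mathsf A_{\tau\tau}+2mB_\tau\in[2,\,4+4m].$$

Optional stopping gives

$$\mathbb P(T_1\wedge T_*>1)\le e^{-b^4/m},\qquad\mathbb P(T_2\le1\wedge T_*)\le(5+4m)e^{-b^4/m}.$$

Since $m\le Cb^2$, the sum is at most $q/4$. Thus, under $\xi_\pm$, with probability at least $1-q$ the position at time $1$ lies in $\mathcal R$ and satisfies $|y\mp b|\le b/5$. Let $\bar P^\pm$ be the two limiting semigroups. By (13),

$$\bar P_1^+\big(\chi\beta_1\zeta(y/b)\big)(x_0)\ge(1-q)\beta_1\ge\beta_1-a,\qquad\log\bar P_1^-e^{\bar V_{\xi_-}}(x_0)\le3a+qe^{\beta_1}\le4a.\tag{17}$$

*Step 7: return to scalar potentials.* The convergences in Lemma 2 can be tested on a countable dense set of functions. So there is a diagonal sequence of triples $(\delta_0,\delta_+,\delta_-)$ along which, for both $\xi_+$ and $\xi_-$, $P_1f\to\bar P_1f$ uniformly for every continuous $f$, and $e^{-V}\to e^{-\bar V}$ weakly.

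Along this sequence we also have $P_1e^V\to\bar P_1e^{\bar V}$ uniformly. Indeed, these functions are bounded, and they are equicontinuous by (10), applied with $\gamma=0$, $v_r=P_{1-r}e^V$ and $\max(\beta,1)$ in place of $\beta$. Symmetry identifies the limit, since for every continuous $f$,

$$\int f\,(P_1e^V)\,e^{-V}dx=\int P_1f\,dx\longrightarrow\int\bar P_1f\,dx=\int f\,(\bar P_1e^{\bar V})\,e^{-\bar V}dx .$$

Now $V_{\xi_+}\ge\chi\beta_1\zeta(y/b)$. By (17), far enough along the sequence,

$$P_1^+V_{\xi_+}(x_0)-\log P_1^-e^{V_{\xi_-}}(x_0)\ge\beta_1-6a=\beta-\sigma+a .$$

Dilating space by $\sqrt t$ turns this into the same inequality at time $t$ on the torus of side $L$. The support of $\chi$ does not depend on $L$ or $t$, and $L/\sqrt t\ge L_0e^t$. For large $L_0$, its relative volume is therefore at most $ae^{-t}/2$. Lemma 1 completes the proof. ∎

#### A.2.3 Proofs of the differential privacy results

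*Proof of Theorem 3.* Neighbors have $\Delta_{\rm pot}\le\beta/n$, so the upper bounds follow from Theorem 1.

For the lower bound in (b), take records $z\in\{-1,1\}$ and the loss $\ell(\cdot\,;z)=V_z/\beta$ from Theorem 2. A dataset with mean $\xi$ has potential $V_\xi$, and the means $\xi_\pm$ are attained by neighbors. Choose $\sigma=4\log(1+\beta+\log n)+C\ge1$ so that (4) holds. If $\sigma\ge\beta$, there is nothing to prove.

For the lower bound in (a), it suffices to treat $d=1$. Fix a smooth nondecreasing $\phi$ that vanishes on $(-\infty,0]$ and is the identity on $[1,\infty)$. Put $U(x)=\phi(\beta/2-\log\cosh x)$ on a long circle, and let $\mathcal L_U$ and $P^U$ be its generator and semigroup. Direct computation gives

$$\mathcal L_UU\ge-C,\qquad\mathcal L_Ue^{U/2}\le-\tfrac14e^{U/2}+C .$$

The second inequality gives $P_\beta^Ue^{U/2}(0)\le C$. Hence $\log P^U_\beta e^U(0)\le\beta/4+C$.

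Let $\chi\in[0,1]$ be a compactly supported cutoff equal to $1$ near the support of $U$. For $z\in\{0,1\}$ define

$$\beta\,\ell(x;z)=U(x)+z\,\tfrac\beta2\,\chi(x)\sin^2(x/\delta).$$

The all-zero dataset has potential $U$. Let $V$ be the potential of a dataset with $j=\lceil2a_0n/\beta\rceil$ ones, where $a_0$ is a large absolute constant. Its oscillating term has amplitude $a'=j\beta/(2n)\ge a_0$, and $V(0)=U(0)$.

By Lemma 2, the limiting generator as $\delta\to0$ satisfies $\bar{\mathcal L}U=D(a')\mathcal L_UU$. This is at least $-1/20$ for large $a_0$, because $D(s)\to0$ as $s\to\infty$. So $P_\beta V(0)\ge P_\beta U(0)\ge0.4\beta$ for small $\delta$.

Dilate space by $\sqrt{t/\beta}$ and apply Lemma 1. For large $\beta_0$ and $L_0$ we get $\mathcal E_t(V,U)\ge e^{-t}\beta/10$. The two datasets are joined by $j\le Cn/\beta$ single-record changes. One of these changes has privacy loss at least $ce^{-t}\beta^2/n$. ∎

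*Proof of Theorem 4.* The upper bounds follow from Theorem 1. For the lower bounds, take $t$ so small that $L\ge L_0\sqrt t\,e^t$ and $e^{-t}\ge2/3$. Part (a) follows from Theorem 3(a).

For (b), apply Theorem 2 with $\sigma=\beta-3$ and $n_0=\lfloor\exp(\frac12c_*\sqrt d\,e^{\sigma/4})\rfloor$. Condition (4) holds for large $\beta_0$, so two neighbors of size $n_0$ have privacy loss at least $2$. Repeat every record $k=\lfloor1/\varepsilon\rfloor$ times. The potentials are unchanged, and the datasets now differ in $k$ records. Some neighbors of size $kn_0\ge n_0/(2\varepsilon)$ therefore have loss at least $2/k>\varepsilon$.

For (c), take $\sigma=(\beta-\varepsilon)/2$ and $n=\lfloor\exp(\frac12c_*\sqrt d)\rfloor$. Then (4) holds for large $d$, and $(\beta-\sigma)e^{-t}>\varepsilon$ for small $t$. ∎

### A.3 Auxiliary results

Let $V$ be a smooth function and $A$ a smooth symmetric positive definite matrix field on a torus. The *generator of $(V,A)$* is $f\mapsto e^V\nabla\cdot(e^{-V}A\nabla f)$. The next lemma is the classical lamination formula, proved here in the form we use.

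**Lemma 2.** *Let $\Psi$ be smooth with $\mathsf n=\nabla\Psi\ne0$ on an open set $O$. Let $W(x,z)$ be smooth, $2\pi$-periodic in $z$, and zero for $x$ outside a compact subset of $O$. Put*

$$V^\delta=V+W(x,\Psi/\delta),\qquad\bar V=V-\log\langle e^{-W}\rangle,\qquad\bar A=A-\Big(1-\frac1{\langle e^W\rangle\langle e^{-W}\rangle}\Big)\frac{A\mathsf n\otimes A\mathsf n}{\mathsf n\cdot A\mathsf n}.$$

*As $\delta\to0$, $e^{-V^\delta}\to e^{-\bar V}$ weakly. The semigroups of $(V^\delta,A)$ and $(\bar V,\bar A)$ satisfy $P_t^\delta f\to\bar P_tf$ uniformly, for every $t\ge0$ and every continuous $f$.*

*Proof.* The weak convergence follows by using $\Psi$ as a local coordinate. Let $\mathcal L^\delta$ and $\bar{\mathcal L}$ be the two generators. For smooth $f$, define $f_1(x,z)$, with zero mean in $z$, by

$$\partial_zf_1=\Big(\frac{e^W}{\langle e^W\rangle}-1\Big)\frac{\mathsf n\cdot A\nabla f}{\mathsf n\cdot A\mathsf n}.$$

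Put $\mathsf J=e^{-V-W}A(\nabla f+\mathsf n\,\partial_zf_1)$. Then $\mathsf n\cdot\mathsf J$ does not depend on $z$, and $\langle\mathsf J\rangle=e^{-\bar V}\bar A\nabla f$. The equation

$$\partial_z\big[e^{-V-W}\,\mathsf n\cdot A(\nabla_xf_1+\mathsf n\,\partial_zf_2)\big]=e^{-V-W}\bar{\mathcal L}f-\nabla_x\cdot\mathsf J$$

therefore has a right side with zero mean in $z$. It has a smooth periodic solution $f_2$ with zero mean. Both $f_1$ and $f_2$ vanish for $x$ outside a compact subset of $O$.

Set $f^\delta=f+\delta f_1(x,\Psi/\delta)+\delta^2f_2(x,\Psi/\delta)$. Expansion gives $\mathcal L^\delta f^\delta=\bar{\mathcal L}f+O(\delta)$ uniformly. Apply this to $f=\bar P_sf_0$, for smooth $f_0$ and $s\le t$. The maximum principle gives $\|P^\delta_tf_0-\bar P_tf_0\|_\infty=O(\delta)$. Continuous functions follow by density. ∎

**Lemma 3.** *Let $0\le p<p'\le1$ and $0<q<1$. There is a composition $T$ of at most $C\log\frac2{q(p'-p)}$ maps, each either $x\mapsto x^2$ or $x\mapsto1-(1-x)^2$, such that $T(p)\le q/2$ and $T(p')\ge1-q/2$.*

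*Proof.* At each step, apply the first map if the two current values sum to at least $1$, and the second map otherwise. Write $g=p'-p$ and $s=|p+p'-1|$. One step changes these to

$$g_1=g(1+s),\qquad s_1=\big|s+s^2/2-(1-g^2)/2\big| .$$

Since $s\le1$, we have $s+s_1\ge(1-g^2)/3$. After two steps the gap satisfies

$$g_2=g(1+s)(1+s_1)\ge g+g(1-g)/3 .$$

So every two steps multiply $g/(1-g)$ by at least $(4-g)/(3-g)\ge4/3$. After the stated number of steps the gap is at least $1-q/2$, which gives both inequalities. ∎
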